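# How Regular Can Arrivals Be? The Independence Bound for Multi-Task Parallel Jobs with Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limited fork-join model, each job sends tasks to $k\ge2$ of $n$ FIFO servers chosen at random, and it ends when its slowest task does. Treating the task delays as independent is known to give an upper bound on job delay if arrivals are Poisson, or if arrivals are renewal and $k=n$. We ask what happens for renewal arrivals and $k<n$, where the shared arrival times and the sampling of servers create dependence of opposite signs.

We first take $n/k$ large. For every distribution of positive interarrival times with finite mean, we identify a constant $\kappa$, defined by the covariances of the arrival counts. If $k\kappa>1$ and $n/k$ exceeds a constant depending only on that distribution, then independence bounds the delay of every job, whatever its task sizes, for every service distribution and stable load. If $k\kappa<1$, this statement is false for all large $n$. The threshold $1/\kappa$ is finite exactly when, with positive probability, one interarrival time is at least the sum of two others. For Erlang-$m$ arrivals it is exponential in $m$, although a variance calculation suggests the value $m$.

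We then allow any $n\ge k$. We prove the bound whenever the interarrival tail satisfies $\bar F(s+t)\ge\sqrt{(n-k)/(k(n-1))}\,\bar F(s)\bar F(t)$ for all $s,t\ge0$. This condition contains both known cases.

## 1 Introduction

### The problem

Jobs arrive at a system of $n$ FIFO servers. A job consists of $k$ tasks with i.i.d. service times, which are placed on a uniformly random set of $k$ servers. The delay of the job is the largest of its task delays.

Wang, Harchol-Balter, Jiang, Scheller-Wolf and Srikant [18] call this the *limited fork-join* model. For Poisson arrivals they prove the *independence upper bound*: job delay is stochastically at most the maximum of $k$ independent task delays. When $k=n$, the same bound holds for every renewal arrival process [2].

These results do not extend to all renewal processes and all $k$. The indicators of the servers chosen by a job are negatively associated [9]. With periodic arrivals the workloads inherit this property, and independence gives a *lower* bound. So the upper bound needs some randomness in the arrival times. We ask how much, and of what kind.

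### Motivation

The independence bound reduces a high-dimensional problem to a single queue, and it errs on the safe side. This makes it useful for coded storage [1] and parallel computing. Job streams, however, are often more regular than Poisson. Splitting a Poisson stream round-robin among $m$ clusters gives Erlang-$m$ arrivals, and a rate limiter enforces a minimum spacing. One would like to know whether the bound survives such smoothing.

The question is also raised by the proof in [18]. Its "Poisson oversampling" adds fictitious observation times until the server indicators become positively associated. This relies on the superposition property of Poisson processes, and it does not reveal whether the conclusion does too.

### Our approach and what makes this problem hard

Let $U$ be an interarrival time, scaled to have mean one, and let $\rho$ be the load. Between consecutive jobs, the net inputs to two queues have covariance
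$$\operatorname{Var}U-\rho^2\,\frac{n-k}{k(n-1)}.\tag{1}$$
This suggests that the bound should hold once $k\operatorname{Var}U>1$. That guess is wrong, and there are arrival processes with positive variance for which no $k$ is enough.

The closure properties of association do not weigh positive dependence against negative dependence, so we measure both. We follow the product of the marginal distribution functions along the random walk that generates the workloads. At each job this product gains from the shared interarrival time and loses from the sampling of servers. The balance is linear in each factor. This lets us remove the service distribution and leaves an inequality about the renewal process alone. The main difficulty is to prove that inequality uniformly over all time horizons, with no assumption on the tail of $U$.

### Results

We distinguish the *job-wise* bound, which applies to a job with any prescribed task sizes, from the *averaged* bound, in which these sizes are drawn from the service distribution. The first implies the second. The association arguments of [2, 18] give both.

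Theorem 1 shows that the threshold on $k$ for the job-wise bound to hold for all service distributions, when $n/k$ is large, is $1/\kappa$. Here $\kappa$ is a two-time version of the index of dispersion of the arrivals. The boundary case $k\kappa=1$ is not decided.

Theorem 2 treats both bounds through the single probability $\beta=\mathbb P(U_1\ge U_2+U_3)$. They hold if $k\ge200/\beta^2$ and $n\ge40k/\beta$. They fail, for large $n$ and a suitable service distribution, if $2\le k<1/(7\sqrt\beta)$. For example, interarrival times uniform on $[1,2]$ admit counterexamples for every $k\ge2$.

Theorem 3 gives a sufficient condition that applies to every $n\ge k$.

### Organization of the paper

Section 2 reviews earlier work, Section 3 sets up the model, and Section 4 states the results. Section 5 proves the threshold. Section 6 proves the results with explicit constants, and Section 7 concludes. The appendix lists the standard facts (F1)–(F4) that we use.

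## 2 Related Work

**Limited fork-join model.** The closest work is [18]. For Poisson arrivals it proves that any $k$ workloads are associated, and that they are asymptotically independent when $k=o(n^{1/4})$. We extend the delay bound that follows from association, and we do not claim association itself. Rizk, Poloczek and Ciucu [14] bound delay tails by martingale methods, and Lee et al. [10] bound the mean delay. Those bounds do not settle the comparison with independent task delays.

**Classic fork-join model.** For $k=n$, the independence bound goes back to Nelson and Tantawi [13] and to Baccelli, Makowski and Shwartz [2]. The workloads are then monotone functions of independent variables, so they are associated [6]. Schol, Vlasiou and Zwart [15, 16] obtain limit theorems for large systems of this kind. No servers are sampled when $k=n$, so the competition studied here is absent.

**Correlated parallel queues.** Xu [19] studies orders that visit subsets of queues, under Markovian assumptions. Li and Xu [11] compare correlated parallel queues in the orthant and supermodular orders, under conditions on their arrival streams. We know of no result in this line that determines when the variability of a renewal stream outweighs negatively dependent routing.

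**Tools.** Deriving a correlation inequality from a local condition on the dynamics is in the spirit of Harris [8]. Burton and Waymire [3] give a sufficient condition for a renewal process to be associated. Indices of dispersion are classical [5]. The proof of our Lemma 4 uses the standard martingale proof of the Choquet–Deny theorem [4].

## 3 Model and Notation

| Symbol | Meaning |
|---|---|
| $n,\ k$ | numbers of servers and of tasks per job, $2\le k\le n$ |
| $p,\ z$ | $k/n$ and $1-k/n$ |
| $q_r$ | probability that a job misses $r$ given servers |
| $U,\ F,\ \bar F$ | interarrival time, its cdf and its tail |
| $X,\ G$ | service time and its distribution |
| $\rho$ | load $p\,\mathbb EX$, always assumed below $1$ |
| $W_i$ | workload that an arriving job finds at server $i$ |

**Arrivals.** The interarrival times $U_1,U_2,\dots$ are i.i.d. and strictly positive, with finite mean. We choose the time unit so that $\mathbb EU=1$. Put $S_j=U_1+\dots+U_j$, $S_0=0$, and
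$$N(t)=\#\{j\ge1:S_j\le t\},\qquad \bar N(t)=\#\{j\ge0:S_j\le t\}.$$
Their means are $M(t)$ and $\bar M(t)$. Thus $\bar M=1+M$ on $[0,\infty)$, and $\bar M=0$ elsewhere. Our results involve two scale-free constants:
$$\kappa=\inf_{\substack{0<a\le b\\ M(a)>0}}\frac{\operatorname{Cov}(N(a),N(b))}{M(a)},\qquad \beta=\mathbb P(U_1\ge U_2+U_3).$$
By (F1) and (F2), $0\le\kappa\le\operatorname{Var}U$.

**Workloads.** Number the jobs backward from a tagged job, so that job $j$ arrived $S_j$ time units earlier. Let $A_{ij}$ indicate that job $j$ uses server $i$, and let the $X_{ij}$ be i.i.d. with law $G$. Arrival times, server choices and service times are independent. Loynes's construction [12] gives the steady-state workloads
$$W_i=\max_{j\ge0}\sum_{l=1}^j(A_{il}X_{il}-U_l).$$
The miss probabilities $q_r=\binom{n-r}{k}/\binom nk$ satisfy
$$q_{r+1}=q_rz_{r+1},\qquad z_{r+1}:=1-\frac{k}{n-r}=z-\frac{pr}{n-r}.\tag{2}$$

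**Job delay.** By symmetry, let the tagged job use servers $1,\dots,k$. Let $\hat W_1,\dots,\hat W_k$ be independent copies of $W_1$. The *job-wise bound* is the statement
$$\max_i(W_i+x_i)\le_{st}\max_i(\hat W_i+x_i)\quad\text{for all task sizes }x_1,\dots,x_k\ge0.$$
Equivalently,
$$\mathbb P(W_1<w_1,\dots,W_k<w_k)\ge\prod_{i=1}^k\mathbb P(W_i<w_i)\quad\text{for all }w_1,\dots,w_k>0.\tag{3}$$
Taking the $x_i$ to be i.i.d. with law $G$ gives the job delay $T$ and its independent version $\hat T$. The *averaged bound* is $T\le_{st}\hat T$.

## 4 Main Results

**Theorem 1.** *Fix the interarrival distribution $F$.*

*(a) There is a constant $C_F$ such that, if $k\kappa>1$ and $n\ge C_Fk$, the job-wise bound holds for every $G$ with $\rho<1$.*

*(b) Let $k\ge2$ and $k\kappa<1$. For every $\rho\in(0,1)$ and all sufficiently large $n$, there is a two-point distribution $G$ with load $\rho$ for which the job-wise bound fails. If $k\operatorname{Var}N(t)<M(t)$ for some $t$, then $G$ can be chosen so that the averaged bound fails too.*

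Poisson arrivals have $\kappa=1$. If time is slotted and each slot independently holds a job with probability $\gamma$, then $\kappa=1-\gamma$. In that example the infimum is attained at $a=b$, so the two bounds have the same threshold.

The next theorem determines when the threshold is finite.

**Theorem 2.** *(a) If $\beta>0$, $k\ge200/\beta^2$ and $n\ge40k/\beta$, the job-wise bound holds for every $G$ with $\rho<1$.*

*(b) If $k\ge2$ and $49k^2\beta<1$, then $k\operatorname{Var}N(t)<M(t)$ for some $t$. Hence the averaged bound fails in the sense of Theorem 1(b).*

**Corollary 1.** *(a) We have $\kappa>0$ if and only if $\beta>0$. If $\beta=0$, then for every $k\ge2$ the averaged bound fails in the sense of Theorem 1(b).*

*(b) Let the arrivals be Erlang-$m$, with $m$ sufficiently large. If $2\le k\le1.08^m$, the averaged bound fails in the sense of Theorem 1(b). If $k\ge1.41^m$ and $n\ge1.19^mk$, the job-wise bound holds for every $G$ with $\rho<1$.*

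**Remark.** A linear lower bound on $n$ is needed in Theorems 1(a) and 2(a). Let $U$ be uniform on $[1/2,3/2]$, so that $\beta>0$. Take $k\ge5$, $n=2k-1$ and $X\equiv7/4$, so that $\rho\le35/36$. Each job shares a server with its predecessor and finds that server busy. Hence $\mathbb P(T\le7/4)=0$, whereas $\mathbb P(\hat T\le7/4)=\mathbb P(W_1=0)^k>0$.

A condition on the tail of $U$ removes this restriction.

**Theorem 3.** *Let $2\le k\le n$, and suppose that*
$$\bar F(s+t)\ge\sqrt{\frac{n-k}{k(n-1)}}\;\bar F(s)\bar F(t)\quad\text{for all }s,t\ge0.\tag{4}$$
*Then the job-wise bound holds for every $G$ with $\rho<1$.*

Condition (4) is vacuous when $k=n$. It holds for all $n$ and $k$ when $F$ is *new worse than used*, meaning that $\bar F(s+t)\ge\bar F(s)\bar F(t)$. This class contains the exponential distribution and every distribution with decreasing hazard rate. The condition also covers streams more regular than Poisson. If $U$ is a constant $D$ plus an exponential of rate $\lambda$, then (4) holds for all $n\ge k\ge e^{2\lambda D}$.

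## 5 Proof of the Threshold

**Proof sketch.** We add one queue at a time to the left side of (3). Lemma 1 reduces each addition to an inequality up to the first job that visits one of the queues involved. We show that sampling costs a fraction $1/k$ of a certain product. Lemma 2 shows that the arrivals can pay for any fraction below $\kappa$. Lemma 3 supplies the counterexamples.

**Slack process.** For $\mathbf w\in\mathbb R^r$, define $\mathbf w(j)$ by
$$w_i(j)=w_i+\sum_{l\le j}(U_l-A_{il}X_{il}).$$
Then
$$J_r(\mathbf w):=\mathbb P(W_i<w_i\text{ for }i\le r)=\mathbb P(\mathbf w(j)>0\text{ for all }j\ge0),$$
where vector inequalities are coordinatewise. In particular, $J_r(\mathbf w)=\mathbb EJ_r(\mathbf w(1))$ for $\mathbf w>0$.

**Profiles.** A *payoff* is a nondecreasing, left-continuous function $\phi:(0,\infty)\to[0,1]$. Its *profile* with rate $y\in(0,1)$ is the pair of bounded functions $(V,H)$ satisfying
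$$V(t)=\mathbb EH(t+U)\quad(t\ge0),\qquad H(t)=(1-y)V(t)+y\phi(t)\quad(t>0).$$
Iteration gives the unique solution
$$V(t)=\sum_{j\ge1}y(1-y)^{j-1}\,\mathbb E\phi(t+S_j).$$
Thus $V$ and $H$ are nondecreasing, they are linear in $\phi$, and $V\ge H$.

Every payoff is an integral of the steps $\mathbf 1\{t>b\}$, $b\ge0$, against a finite positive measure. Write $v_y(s)=\mathbb E(1-y)^{N(s)}$. The profile of the step at $b$ is
$$V(t)=v_y(b-t),\quad H(t)=(1-y)V(t)\quad(t\le b),\qquad V(t)=H(t)=1\quad(t>b).\tag{5}$$
We also use (5) to define $H(0)$, so that $H(t)=\mathbb E(1-y)^{\bar N(b-t)}$ for all $t\ge0$. For this profile put $R_{y,b}=H/v_y(b)$. The function $R_{y,b}$ is nondecreasing, and $\mathbb ER_{y,b}(U)=1$.

### 5.1 Lemmas Needed for Theorem 1

**Lemma 1.** *Let $\sigma$ be either the constant $1$ or the index of the first job that uses one of the servers $1,\dots,r$. Let $f:\mathbb R^r\to[0,1]$ be measurable and vanish outside $(0,\infty)^r$. If $\mathbb Ef(\mathbf w(\sigma))\ge f(\mathbf w)$ for all $\mathbf w>0$, then $J_r\ge f$.*

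**Lemma 2.** *Let $0<\varepsilon<\kappa$. There is $\delta\in(0,1)$ with the following property. For any profiles $(V,H)$ and $(\tilde V,\tilde H)$ with rates at most $\delta$, the function*
$$\Gamma(t)=\operatorname{Cov}\big(H(t+U),\tilde H(t+U)\big)-\varepsilon\,\mathbb E\big[\big((V-H)(\tilde V-\tilde H)\big)(t+U)\big]$$
*satisfies $\sum_{j\ge0}q^j\,\mathbb E\Gamma(S_j)\ge0$ for every $q\in[1-\delta,1)$.*

**Lemma 3.** *Let $k\ge2$ and $0<a\le b$, with $k\operatorname{Cov}(N(a),N(b))<M(a)$. For every $\rho\in(0,1)$ and all large $n$, the job-wise bound fails for some two-point $G$ with load $\rho$. If $a=b$, the same is true of the averaged bound.*

### 5.2 Proof of Theorem 1 Given Lemmas

Part (b) is Lemma 3. For part (a), fix $k>1/\kappa$, take $\delta$ from Lemma 2 with $\varepsilon=1/k$, and first assume that $n\ge k^2/\delta$.

For $1\le r<k$ we show that $J_{r+1}\ge f$, where $f(\mathbf w,\tilde w)=J_r(\mathbf w)J_1(\tilde w)$. Induction on $r$ then gives (3).

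Fix $(\mathbf w,\tilde w)>0$. Let $\mathbf A\in\{0,1\}^r$ record which of the first $r$ servers a job uses, and let $\tilde A$ indicate that it uses server $r+1$. Define
$$\Phi(t,\mathbf e)=\mathbb EJ_r\big((w_i+t-e_iX_i)_{i\le r}\big),\qquad V(t)=\Phi(t,\mathbf 0),\qquad H(t)=\mathbb E\Phi(t,\mathbf A).$$
Then $(V,H)$ is the profile with rate $1-q_r$ and payoff $\mathbb E[\Phi(t,\mathbf A)\mid\mathbf A\ne\mathbf 0]$. Define $\tilde\Phi,\tilde V,\tilde H$ in the same way from $J_1$, $\tilde w$ and $\tilde A$. This profile has rate $p$. Both rates, and also $1-q_{r+1}$, are at most $kp\le\delta$.

*The cost of sampling.* For every $I\subseteq\{1,\dots,r\}$,
$$\mathbb P(\text{the job meets }I\mid\tilde A=1)\ge(1-1/k)\,\mathbb P(\text{the job meets }I).\tag{6}$$
Indeed, given $\tilde A=1$, the other tasks occupy a uniform $(k-1)$-subset of the other $n-1$ servers. Such a set meets $I$ at least as often as a uniform $(k-1)$-subset of all $n$ servers. The latter arises by deleting a random element from a uniform $k$-subset. The deletion destroys an intersection with $I$ with probability at most $1/k$.

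Now $V(t)-\Phi(t,\mathbf e)$ is the probability that $W_i<w_i+t$ for all $i\le r$ and that $\mathbf e$ meets the random set $I=\{i:W_i+X_i\ge w_i+t\}$. Applying (6) conditionally on the $W_i$ and $X_i$ gives
$$\mathbb E[\Phi(t,\mathbf A)\mid\tilde A=1]-H(t)\le\frac{V(t)-H(t)}k.$$
Since $\tilde A$ is binary, it follows that
$$\begin{aligned}Z(t):=\mathbb E[\Phi(t,\mathbf A)\tilde\Phi(t,\tilde A)]&=H\tilde H-(\tilde V-\tilde H)\big(\mathbb E[\Phi(t,\mathbf A)\mid\tilde A=1]-H\big)\\&\ge H\tilde H-\tfrac1k(V-H)(\tilde V-\tilde H),\end{aligned}$$
with all functions evaluated at $t$. Hence $\mathbb EZ(t+U)\ge V(t)\tilde V(t)+\Gamma(t)$.

*Summing over jobs.* Put $q=q_{r+1}$, and let $\sigma$ be the first job that uses one of the $r+1$ servers. Splitting according to the value of $\sigma$ and telescoping, we get
$$\begin{aligned}\mathbb Ef(\mathbf w(\sigma),\tilde w(\sigma))&=\sum_{j\ge0}q^j\,\mathbb E\big[(Z-qV\tilde V)(S_{j+1})\big]\\&\ge V(0)\tilde V(0)+\sum_{j\ge0}q^j\,\mathbb E\Gamma(S_j)\ \ge\ f(\mathbf w,\tilde w).\end{aligned}$$
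The last step is Lemma 2. Lemma 1 now gives $J_{r+1}\ge f$.

*Uniformity in $k$.* We use Theorem 2, whose proof does not depend on part (a). If $\kappa>0$, then $\beta>0$ by Theorem 2(b). Theorem 2(a) covers every $k\ge200/\beta^2$ once $n\ge40k/\beta$. Only finitely many values of $k$ remain, and each was treated above. So a single constant $C_F$ suffices. ∎

### 5.3 Proof of Lemmas

#### Proof of Lemma 1

Let $\sigma_1<\sigma_2<\cdots$ be the successive repetitions of $\sigma$. By the strong Markov property and induction,
$$f(\mathbf w)\le\mathbb P(\mathbf w(\sigma_1)>0,\dots,\mathbf w(\sigma_m)>0)\quad\text{for }\mathbf w>0.$$
No coordinate decreases at any other step. The right side therefore tends to $J_r(\mathbf w)$. ∎

#### Proof of Lemma 2

We need two renewal estimates. Let $\mathbb T=[0,\infty)$ if $F$ is nonarithmetic. Otherwise let $\mathbb T$ be the set of nonnegative multiples of the span of $F$. Define $g_{y,b}$ by
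$$R_{y,b}(t)=(1-y)\big(1+y\,g_{y,b}(t)\big).$$
Then $g_{y,b}$ is nondecreasing, $g_{y,b}(0)=0$, and $\mathbb Eg_{y,b}(U)=1/(1-y)$.

**Lemma 4.** *(a) Every sequence with $y\to0$ and $b\to\infty$ has a subsequence along which $g_{y,b}(t)\to\alpha t$, uniformly on bounded subsets of $\mathbb T$, for some $\alpha\in[0,1]$.*

*(b) Fix $a_0$. As $y\to0$, we have $g_{y,b}(t)\le M(b)-M(b-t)+o(1)$, uniformly in $b\ge0$ and in $t\in\mathbb T$ with $t\le\min(a_0,b)$.*

*Proof.* (a) Fix $h\ge0$ and put $D(t)=g_{y,b}(t+h)-g_{y,b}(t)$. By (F3), the step profile satisfies $H(t)\ge(1-y\bar M(h))H(t+h)$. Once $y\bar M(h)\le1/2$, this gives
$$0\le D(t)\le2\bar M(h)\big(1+y\,g_{y,b}(t)\big).\tag{7}$$
Taking $t=0$ shows that the functions $g_{y,b}$ are locally bounded along the sequence. By Helly's theorem, a subsequence converges at every point to a nondecreasing function $g$.

Fix $t$. Once $t+h\le b$, (5) gives $\mathbb ED(t+U)=D(t)/(1-y)$. It also gives
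$$\mathbb E[y\,g_{y,b}(t+U)]=\frac{1+y\,g_{y,b}(t)}{1-y}-1\longrightarrow0.$$
By (7), the variables $D(t+U)$ are therefore uniformly integrable. So the limit $D_\infty(t)=g(t+h)-g(t)$ is bounded by $2\bar M(h)$ and satisfies $\mathbb ED_\infty(t+U)=D_\infty(t)$ for all $t\ge0$.

Thus $D_\infty(S_j)$ is a bounded martingale. Its limit is invariant under finite permutations of the $U_i$, so it is constant by the Hewitt–Savage law. Hence $D_\infty(U)=D_\infty(0)$ almost surely. That is,
$$g(h+U)=g(h)+g(U)\quad\text{a.s., for each }h\ge0.\tag{8}$$

Let $\alpha=\mathbb Eg(U)$, which is at most $1$ by Fatou's lemma. By (8), $g(S_j)=\sum_{i\le j}g(U_i)$ almost surely. The strong law and monotonicity then give $g(t)/t\to\alpha$. By (8) and Fubini's theorem, for almost every value $u$ of $U$ there is an $h$ with $g(h+ju)=g(h)+jg(u)$ for all $j$. Hence $g(U)=\alpha U$ almost surely.

It follows that $e(t)=g(t)-\alpha t$ vanishes almost everywhere for the renewal measure. By (F2) and the monotonicity of $g$, we have $e(t)\to0$ as $t\to\infty$ in $\mathbb T$. But $e(h+S_j)=e(h)$ almost surely by (8), so $e=0$ on $\mathbb T$. Convergence is locally uniform on $\mathbb T$, because the functions are monotone and the limit is continuous.

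(b) It suffices to consider sequences in which $b$ is bounded or tends to infinity. In the first case, use $v_y(s)=1-yM(s)+O(y^2)$, uniformly for bounded $s$. In the second, use part (a) and (F2). ∎

Define
$$C_{x,y}(a,b)=\operatorname{Cov}\big(R_{x,a}(U),R_{y,b}(U)\big),\qquad c(a,b)=\operatorname{Cov}\big(\bar M(a-U),\bar M(b-U)\big).$$
Both are nonnegative by (F1). Since $\mathbb E[N(a)\mid U_1]=\bar M(a-U_1)$, repeated use of the law of total covariance gives, for $a\le b$,
$$\operatorname{Cov}(N(a),N(b))=\sum_{j\ge0}\mathbb E[c(a-S_j,b-S_j);\,S_j\le a].\tag{9}$$

**Lemma 5.** *(a) As $x,y\to0$ and $a,b\to\infty$, we have $\liminf C_{x,y}(a,b)/(xy)\ge\operatorname{Var}U$.*

*(b) Fix $a_0$. For $0\le a\le\min(a_0,b)$, we have $c(a,b)\le\bar M(a_0)^2F(a)$. Uniformly in this range, as $x,y\to0$,*
$$\frac{C_{x,y}(a,b)}{xy}\ge c(a,b)-o(1)F(a).$$

*Proof.* (a) Put $\tilde Y=g_{x,a}(U)$ and $Y=g_{y,b}(U)$. Then
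$$\frac{C_{x,y}(a,b)}{xy}=(1-x)(1-y)\,\mathbb E[\tilde YY]-1.$$
From any sequence, extract a subsequence with limiting slopes $\tilde\alpha$ and $\alpha$ as in Lemma 4. If both equal $1$, Fatou's lemma gives $\liminf\mathbb E[\tilde YY]\ge\mathbb EU^2$, as required.

Otherwise, say $\alpha<1$. Since $\mathbb EY\to1$, the variable $U$ must be unbounded. For each $s$,
$$\lim\mathbb E[Y;U>s]\ge1-\alpha,\qquad\lim\mathbb E[\tilde Y;U>s]\ge\mathbb E[U;U>s]\ge s\bar F(s).$$
Applying (F1) conditionally on $U>s$ gives $\liminf\mathbb E[\tilde YY]\ge(1-\alpha)s$. As $s$ is arbitrary, $\mathbb E[\tilde YY]\to\infty$.

(b) Since $\mathbb ER_{y,b}(U)=1$ and $\mathbb E\bar M(b-U)=M(b)$,
$$\begin{aligned}C_{x,y}(a,b)&=\mathbb E\big[\big(1/v_x(a)-R_{x,a}(U)\big)\big(1-R_{y,b}(U)\big);\,U\le a\big],\\c(a,b)&=\mathbb E\big[\bar M(a-U)\big(\bar M(b-U)-M(b)\big);\,U\le a\big].\end{aligned}$$
By (F3), both factors in the second line are at most $\bar M(a_0)$ in absolute value. In the first line, the first factor is nonnegative and equals $x(\bar M(a-U)+o(1))$ uniformly. The second factor is at least $y(1-g_{y,b}(U))$. By Lemma 4(b), this is at least $y(\bar M(b-U)-M(b)-o(1))$. Multiplying proves the claim. ∎

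We now prove Lemma 2. The function $\Gamma$ is bilinear and symmetric in the two profiles. So we may assume that they are step profiles, one at $a$ with rate $x$ and one at $b\ge a$ with rate $y$. Write $\Gamma_{a,b}$ for $\Gamma(0)$. By (5), $\Gamma(t)=\Gamma_{a-t,b-t}$ for $t\le a$, and $\Gamma(t)=0$ for $t>a$.

Put $\varepsilon'=\varepsilon/((1-x)(1-y))$. By (5), the term subtracted in $\Gamma_{a,b}$ is
$$\varepsilon'xy\,v_x(a)v_y(b)\,\mathbb E[R_{x,a}(U)R_{y,b}(U);\,U\le a].$$
By (F1), this expectation is at most $F(a)(1+C_{x,y}(a,b))$. Therefore
$$\frac{\Gamma_{a,b}}{xy\,v_x(a)v_y(b)}\ge(1-\varepsilon'xy)\frac{C_{x,y}(a,b)}{xy}-\varepsilon'F(a).\tag{10}$$

*Long horizons.* We have $\varepsilon<\kappa\le\operatorname{Var}U$. By Lemma 5(a) and (10), there is an $a_0$ such that $\Gamma_{a,b}\ge0$ whenever $a>a_0$ and $\delta$ is small enough. So the terms $\Gamma(S_j)$ before the first $j$ with $a-S_j\le a_0$ are nonnegative. By the strong Markov property at that index, it remains to treat $a\le a_0$.

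*Short horizons.* Fix $a_0$ and let $\delta\to0$. All error terms below are uniform in $a\le a_0$ and $b\ge a$. On $\{S_j\le a\}$, (7) gives
$$q^j\,\frac{v_x(a-S_j)\,v_y(b-S_j)}{v_x(a)\,v_y(b)}=1+O((j+1)\delta).$$
Moreover,
$$\mathbb E[F(a-S_j);\,S_j\le a]=\mathbb P(S_{j+1}\le a)\le M(a)\,\mathbb P(S_j\le a_0).$$
The middle terms sum to $M(a)$, and $\sum_j(j+1)\mathbb P(S_j\le a_0)<\infty$. Combining these facts with (10), Lemma 5(b) and (9), we obtain
$$\frac{\sum_{j\ge0}q^j\,\mathbb E\Gamma(S_j)}{xy\,v_x(a)v_y(b)}\ge\operatorname{Cov}(N(a),N(b))-(\varepsilon+o(1))M(a)\ge(\kappa-\varepsilon-o(1))M(a).$$
This is nonnegative for small $\delta$. ∎

#### Proof of Lemma 3

*Deterministic service.* Fix $d>b$, take $X\equiv d$, and let $n\to\infty$, so that $p\to0$. Let $N_i(t)$ count the jobs with $S_j\le t$ that use server $i$. For $0<s<d$,
$$B_i(s):=\{W_i\ge d-s\}=\bigcup_{l\ge1}\{N_i((l-1)d+s)\ge l\}.$$
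A job uses $r$ given servers with probability at most $p^r$. Hence, for nonnegative integers $l_1,\dots,l_k$ with sum $L$, (F3) gives
$$\mathbb E\prod_{i=1}^k\binom{N_i(Ld)}{l_i}\le p^L\,\mathbb E2^{kN(Ld)}\le(Kp)^L,\qquad K=\mathbb E2^{k\bar N(d)}<\infty.$$
The sum of these moments over all vectors with $L\ge L_0$ is $O(p^{L_0})$. It follows that
$$\mathbb P(B_i(s))=pM(s)+O(p^2),\qquad\mathbb P(B_1(a)\cap B_2(b))=\mathbb E[N_1(a)N_2(b)]+O(p^3),$$
and that intersections over three different servers have probability $O(p^3)$.

A job uses two given servers with probability $p(k-1)/(n-1)$. Therefore
$$\mathbb E[N_1(a)N_2(b)]=p^2\,\mathbb E[N(a)N(b)]-p^2\,\frac{n-k}{k(n-1)}M(a),$$
and so
$$\operatorname{Cov}\big(\mathbf 1_{B_1(a)},\mathbf 1_{B_2(b)}\big)=p^2\Big(\operatorname{Cov}(N(a),N(b))-\frac{M(a)}k\Big)+O(p^3).$$
This is negative for large $n$, which contradicts (3) on letting $w_3,\dots,w_k\to\infty$. If $a=b$, inclusion–exclusion gives, for large $n$,
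$$\mathbb P(T<2d-a)-\mathbb P(\hat T<2d-a)=\binom k2p^2\Big(\operatorname{Var}N(a)-\frac{M(a)}k\Big)+O(p^3)<0.$$

*Raising the load.* Fix such an $n$ with $pd<\rho$, and call the workloads above $W_i^0$. Put $\mu=1/p-d$ and $\Delta=\rho/p-d\in(0,\mu)$. Lengthen each task by $\Delta/\xi$, independently with probability $\xi$. The load is now $\rho$.

Condition on the arrival times and server choices. The queues are then independent. Let $s_l$ be the age of the $l$-th most recent task at server $i$, and let $Y_l$ count the long tasks among the $l$ most recent. For $w>0$, we have $W_i<w$ exactly when
$$(\Delta/\xi)\,Y_l<w+s_l-ld\quad\text{for all }l\ge1.\tag{11}$$
This is impossible if $W_i^0\ge w$. Otherwise the right side is positive for all $l$, and by the strong law it is asymptotic to $\mu l$.

Let $\xi\to0$. For each fixed $l$, $\mathbb P(Y_l=0)\to1$. For each $\mu'>\Delta$, apply (F4) after rounding $\Delta/(\xi\mu')$ up and down. This gives
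$$\mathbb P\big((\Delta/\xi)Y_l<\mu'l\text{ for all }l\ge1\big)\to1-\Delta/\mu'.$$
Taking $\mu'$ on either side of $\mu$ shows that the conditional probability of (11) tends to $(1-\Delta/\mu)\mathbf 1\{W_i^0<w\}$. By bounded convergence,
$$\mathbb P(W_i<w_i\text{ for }i\le r)\to(1-\Delta/\mu)^r\,\mathbb P(W_i^0<w_i\text{ for }i\le r).$$
The joint probability and the product of the marginals acquire the same positive factor. The tagged job has no long task with probability tending to one. So both strict violations persist for small $\xi$. ∎

## 6 Non-Asymptotic Regime: Proofs of the Explicit Bounds

Here we balance gain and loss within a single interarrival time. For $k=n$ the job-wise bound follows from the association of the workloads [2], so we assume that $k<n$.

**Lemma 6.** *Suppose that, for all $a_1\ge\dots\ge a_k\ge0$,*
$$\mathbb E\Big[\frac{q_L}{z^L}\prod_{i=1}^kR_{p,a_i}(U)\Big]\ge1,\qquad\text{where }L=\#\{i:U\le a_i\}.\tag{12}$$
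*Then the job-wise bound holds for every $G$ with $\rho<1$.*

*Proof.* Apply Lemma 1 with $\sigma=1$ and $f(\mathbf w)=\prod_iJ_1(w_i)$. The function $V_i(t)=J_1(w_i+t)$ belongs to the profile $(V_i,H_i)$ with rate $p$ and payoff $\phi_i(t)=\mathbb EJ_1(w_i+t-X)$. We need
$$\mathbb E\prod_i\big(A_{i1}\phi_i(U)+(1-A_{i1})V_i(U)\big)\ge\prod_iV_i(0).$$
Both sides are linear in each payoff, so we may take $\phi_i=\mathbf 1\{t>a_i\}$ and sort the $a_i$. Given $U$, the product vanishes unless the job misses the $L$ servers with $a_i\ge U$. In that case it equals $z^{-L}\prod_iH_i(U)$, by (5). Dividing by $\prod_iV_i(0)$ gives (12). ∎

From now on write $U=Q(\omega)$, where $Q$ is the quantile function of $F$ and $\omega$ is uniform on $(0,1)$. Then $U\le a$ exactly when $\omega\le F(a)$.

### 6.1 Proof of Theorem 2

The next lemma explains the role of $\beta$. If one gap can cover two others, then changing one interarrival time can have the effect of removing a job.

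**Lemma 7.** *For $R=R_{p,a}$,*
$$\mathbb E\big(R(U_1)-R(U_2)\big)^+\ge\frac{z}{1+z}\,\beta pF(a).$$

*Proof.* Let $(V,H)$ be the step profile, let $U_0$ be one more independent copy of $U$, and put $\mathcal D=\mathbb E(H(U_1)-H(U_2))^+$. For $0<t\le t'$, the profile equations give
$$H(t')-H(t)\ge z\,\mathbb E[H(t'+U)-H(t+U)].$$
Hence $\mathbb E(H(U_1+U_0)-H(U_1+U_2))^+\le\mathcal D/z$. On the event $\mathcal E=\{U_3\ge U_1+U_2\}$,
$$H(U_1+U_0)-H(U_1)\le\big(H(U_1+U_0)-H(U_1+U_2)\big)^++\big(H(U_3)-H(U_1)\big)^+.$$
Integrating over $\mathcal E$, and then using (5) and (F1), we get
$$(1+1/z)\,\mathcal D\ge\mathbb E[(V-H)(U_1);\mathcal E]\ge p\,v_p(a)\,\mathbb P(U_1\le a,\ \mathcal E)\ge p\,v_p(a)F(a)\beta.$$
Divide by $v_p(a)$. ∎

**Part (a).** We verify (12). Put $\epsilon=\beta p/5$, $m_i=F(a_i)/2$ and $R_i(\omega)=R_{p,a_i}(Q(\omega))$.

*Reduction to two-valued factors.* The function $\ell_i(\omega)=\int_0^\omega(1-R_i)$ is concave and vanishes at $0$ and $1$. It is nonincreasing on $[2m_i,1]$, where $R_i=1/v_p(a_i)\ge1$. So it attains its maximum in $[0,2m_i]$. Since $m_i\le1/2$, concavity gives $\ell_i(m_i)\ge\frac12\max\ell_i$.

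Integration by parts shows that the left side of Lemma 7 equals $2\int_0^1\ell_i$. As $p\le1/3$, we have $z/(1+z)\ge2/5$, and we conclude that $\ell_i(m_i)\ge\epsilon m_i$. Define
$$R_i^*(\omega)=\begin{cases}1-\epsilon,&\omega\le m_i,\\1+\epsilon m_i/(1-m_i),&\omega>m_i.\end{cases}$$
By concavity, $\ell_i(\omega)\ge\int_0^\omega(1-R_i^*)$ for all $\omega$, with equality at $\omega=1$. Hence $\int R_i\Psi\ge\int R_i^*\Psi$ for every bounded nondecreasing $\Psi$.

By (2), $q_L/z^L=\prod_i(z_i/z)^{\mathbf 1\{\omega\le2m_i\}}$. So every factor in (12) is nonnegative and nondecreasing in $\omega$, and we may replace the $R_i$ by the $R_i^*$ one at a time. It remains to show that $\mathbb E\Psi_k\ge1$, where
$$\Psi_r=\prod_{i\le r}R_i^*\,(z_i/z)^{\mathbf 1\{\omega\le2m_i\}}.$$

*Induction on $r$.* We have $\mathbb E\Psi_1=1$. Suppose that $\mathbb E\Psi_r\ge1$, and put $m=m_{r+1}$. If $m=0$, then $\Psi_{r+1}=\Psi_r$. Otherwise, note that $\Psi_r\le(1-\epsilon)^r$ on $(0,m]$, because the $m_i$ are nonincreasing. The average of $\Psi_r$ on $(m,1)$ is at least $1$, because $\Psi_r$ is nondecreasing. Thus
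$$\mathbb E[\Psi_rR_{r+1}^*]\ge1+mB,\qquad B=\epsilon\big(1-(1-\epsilon)^r\big)\ge\frac{r\epsilon^2}{1+k\epsilon}.$$
With $\zeta=1-z_{r+1}/z$, (F1) gives $\mathbb E\Psi_{r+1}\ge(1+mB)(1-2m\zeta)$. Since $2m\le1$, this is at least $1$ provided that
$$B\ge\frac{2\zeta}{1-\zeta}=\frac{2pr}{n-r-k}.$$
As $n\ge4k$, it suffices that $n\epsilon^2\ge4p(1+k\epsilon)$. This is equivalent to
$$\frac{\beta^2k}{25}\ge4+\frac{4k\beta p}{5}.$$
The hypotheses $k\ge200/\beta^2$ and $p\le\beta/40$ make each term on the right at most $\beta^2k/50$. This proves (a).

**Part (b).** Put $\gamma=1/(7k)\le1/14$, so that $\beta<\gamma^2$. Let $t=\inf\{s:\bar F(s)\le\gamma\}$. Then $\mathbb P(N(t)=0)\le\gamma\le\mathbb P(U\ge t)$.

Since $\beta\ge\mathbb P(U\ge t)\,\mathbb P(S_2\le t)$, we have $\mathbb P(S_2\le t)\le\gamma$. Hence $\mathbb P(N(t)\ge2l)\le\gamma^l$ for all $l$, and
$$\operatorname{Var}N(t)\le\mathbb E(N(t)-1)^2\le\gamma+\sum_{l\ge1}(8l-4)\gamma^l=\gamma+\frac{4\gamma(1+\gamma)}{(1-\gamma)^2}\le6\gamma.$$
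On the other hand, $M(t)/k\ge7\gamma(1-\gamma)\ge6.5\gamma$. Lemma 3 applies with $a=b=t$. ∎

### 6.2 Proof of Corollary 1

If $\beta=0$, Theorem 2(b) applies to every $k\ge2$, and so $\kappa=0$. If $\beta>0$, Theorems 2(a) and 1(b) force $k\kappa\ge1$ for every $k\ge200/\beta^2$. This proves (a).

For Erlang-$m$ arrivals, $\beta$ is the probability that one Poisson process has $2m$ points before an independent copy has $m$. By Stirling's formula,
$$\beta=\mathbb P\big(\mathrm{Bin}(3m-1,\tfrac12)\ge2m\big)=(27/32)^{m+o(m)}.$$
Part (b) follows from Theorem 2, since $\sqrt{32/27}>1.08$, $32/27<1.19$ and $(32/27)^2<1.41$. ∎

### 6.3 Proof of Theorem 3

We again verify (12). Let $\eta\le1$ be the square root in (4), and put $s=\eta p$. Then $s\le p$ and $(n-1)s^2=pz$. Let $(V_i,H_i)$ be the step profile at $a_i$ with rate $p$, and define
$$h_i(\omega)=\frac1{1-\omega}\int_\omega^1H_i(Q(\omega'))\,d\omega',\qquad\theta_i(\omega)=\frac{H_i(Q(\omega))}{h_i(\omega)}.$$
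Integrating the derivative of $(1-\omega)\prod_ih_i(\omega)$ gives
$$\prod_iv_p(a_i)=\int_0^1\Big(1-\sum_i(1-\theta_i)\Big)\prod_ih_i\,d\omega.$$
If $Q(\omega)>a_i$, then $\theta_i=1$. So (12) follows from the pointwise inequality
$$1-\sum_{i\le L}(1-\theta_i)\le\frac{q_L}{z^L}\prod_{i\le L}\theta_i.\tag{13}$$

*Bounding $\theta_i$.* Let $u=Q(\omega)\le a_i$, and let $\omega'$ be uniform on $(\omega,1)$. We have $1-\omega\le\bar F(u-)$. Apply (4) to the pair $(u-\xi,\,t+\xi)$ and let $\xi\downarrow0$. This gives, for all $t\ge0$,
$$\mathbb P(Q(\omega')>u+t)=\frac{\bar F(u+t)}{1-\omega}\ge\eta\bar F(t).$$
Since $Q(\omega')\ge u$ and $H_i$ is nondecreasing,
$$h_i(\omega)\ge(1-\eta)H_i(u)+\eta V_i(u)=(z+s)V_i(u).$$
Thus $\theta_i\le z/(z+s)$ for $i\le L$.

*The combinatorial inequality.* Because $q_L\le z^L$, the right side of (13) minus the left side is nonincreasing in each $\theta_i\in[0,1]$. So it suffices to check (13) when every $\theta_i$ equals $z/(z+s)$. There it reads
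$$q_L\ge b_L:=(z+s)^{L-1}\big(z-(L-1)s\big).$$
Equality holds for $L=0$ and $L=1$. Suppose that $q_r\ge b_r$ for some $1\le r<k$. If $b_{r+1}\le0$, there is nothing to prove. Otherwise $b_r>0$, and
$$\frac{b_{r+1}}{b_r}=z-\frac{rs^2}{z-(r-1)s}\le z-\frac{rp}{n-r}=z_{r+1}.$$
The inequality holds because $(n-r)s^2=pz-(r-1)s^2\ge p(z-(r-1)s)$. By (2), $q_{r+1}\ge b_{r+1}$, which completes the induction. ∎

## 7 Conclusions

The independence upper bound extends well beyond Poisson arrivals, but the variance of the interarrival time does not determine how far. When $n/k$ is large, the job-wise bound holds for all service distributions if $k\kappa>1$, and fails for some if $k\kappa<1$. Arrivals must therefore be irregular on every time scale, including that of one or two jobs.

Three questions remain. We have not decided the case $k\kappa=1$. For the averaged bound we know exactly when the threshold is finite, but in general we have only upper and lower bounds on its value. Finally, our counterexamples mix short tasks with rare long ones, in a way that depends on $n$. For a fixed family such as exponential service times, the threshold may be smaller.

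## References

[1] V. Aggarwal and T. Lan. Modeling and optimization of latency in erasure-coded storage systems. arXiv:2005.10855.

[2] F. Baccelli, A. M. Makowski and A. Shwartz. The fork-join queue and related systems with synchronization constraints: stochastic ordering and computable bounds. *Adv. Appl. Probab.* 21 (1989).

[3] R. M. Burton and E. Waymire. A sufficient condition for association of a renewal process. *Ann. Probab.* 14 (1986).

[4] G. Choquet and J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250 (1960).

[5] D. R. Cox and P. A. W. Lewis. *The Statistical Analysis of Series of Events.* Methuen, 1966.

[6] J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967).

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vols. I and II. Wiley, 1968 and 1971.

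[8] T. E. Harris. A correlation inequality for Markov processes in partially ordered state spaces. *Ann. Probab.* 5 (1977).

[9] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.* 11 (1983).

[10] K. Lee, N. B. Shah, L. Huang and K. Ramchandran. The MDS queue: analysing the latency performance of erasure codes. *IEEE Trans. Inf. Theory* 63 (2017).

[11] H. Li and S. H. Xu. On the dependence structure and bounds of correlated parallel queues and their applications to synchronized stochastic systems. *J. Appl. Probab.* 37 (2000).

[12] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58 (1962).

[13] R. Nelson and A. N. Tantawi. Approximate analysis of fork/join synchronization in parallel queues. *IEEE Trans. Comput.* 37 (1988).

[14] A. Rizk, F. Poloczek and F. Ciucu. Stochastic bounds in fork-join queueing systems under full and partial mapping. *Queueing Syst.* 83 (2016).

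[15] D. Schol, M. Vlasiou and B. Zwart. Large fork-join queues with nearly deterministic arrival and service times. arXiv:1912.11661.

[16] D. Schol, M. Vlasiou and B. Zwart. Maximum waiting time in heavy-tailed fork-join queues. arXiv:2211.02313.

[17] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, 1967.

[18] W. Wang, M. Harchol-Balter, H. Jiang, A. Scheller-Wolf and R. Srikant. Delay asymptotics and bounds for multi-task parallel jobs. arXiv:1710.00296.

[19] S. H. Xu. Structural analysis of a queueing system with multiclasses of correlated arrivals and blocking. *Oper. Res.* 47 (1999).

## Appendix: Standard Facts

**(F1) Positive correlation** [6]. Two functions of independent random variables that are both nondecreasing, or both nonincreasing, have nonnegative covariance whenever it exists. For a single variable this is Chebyshev's association inequality.

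**(F2) Renewal theorems** [7]. Recall that $\mathbb EU=1$. Blackwell's theorem gives $M(b)-M(b-t)\to t$ as $b\to\infty$, uniformly for $t$ in bounded subsets of $\mathbb T$. If $\operatorname{Var}U<\infty$, then $\operatorname{Var}N(t)/M(t)\to\operatorname{Var}U$ as $t\to\infty$.

**(F3) Restarting.** For $s\in\mathbb R$ and $h\ge0$, the increment $\bar N(s+h)-\bar N(s)$ is at most a copy of $\bar N(h)$ that is independent of $\bar N(s)$. To see this, restart at the first epoch after $s$. All exponential moments of $\bar N(h)$ are finite, because $\mathbb P(S_j\le h)\le e^{\theta h}(\mathbb Ee^{-\theta U})^j$ and $\mathbb Ee^{-\theta U}\to0$ as $\theta\to\infty$.

**(F4) Ballot theorem** [17]. Let $\xi_1,\xi_2,\dots$ be i.i.d. nonnegative integer random variables with mean below $1$. Then $\mathbb P(\xi_1+\dots+\xi_l<l\text{ for all }l\ge1)=1-\mathbb E\xi_1$.
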